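\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\pr}[1]{\Pr[#1]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CNC}{\mathrm{CNCPROB}}
\newcommand{\ADV}{\mathrm{ADVANCE}}
\newcommand{\lo}{\underline{k}}
\newcommand{\hi}{\overline{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Fast calculation of p-values for Kolmogorov-Smirnov type statistics with estimated parameters in normal, exponential and related families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deterministic method is given for computing finite-sample p-values of one-sided and two-sided Kolmogorov-Smirnov type statistics when the null distribution is fitted to the data. It applies to continuous exponential families that satisfy a regularity condition. For the normal and exponential families it gives the ordinary null distribution, including that of the Lilliefors normality test. For the gamma and beta families, with fitted shapes in a compact set, it gives the null distribution conditional on the estimate.

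For a sample size $n$ above a constant ($n\ge5$ in the normal case), additive error $2^{-L}$ costs $n(L+\log n)^{O(1)}2^{O(L/n)}$ bit operations. This is nearly linear in $n$ for polylogarithmically many digits. The last factor is necessary under the Exponential Time Hypothesis. Moreover, for the exponential family with arbitrary one-sided bounds, computing $n^{1+\delta}$ bits is \#P-hard for every $\delta>0$.

The main ingredient is a bound on the Fourier transform of the sufficient statistic, restricted to the non-crossing event, that holds uniformly over all boundaries.
\end{abstract}

\begin{keyword}
Goodness-of-fit \sep Estimated parameters \sep Lilliefors test \sep Boundary crossing \sep Conditional inference
\end{keyword}

\maketitle

\section{Introduction}

Suppose that a continuous exponential family $\{F_\theta\}$ with $d$ parameters is fitted to an independent sample from one of its members. Write $X_{(1)}\le\cdots\le X_{(n)}$ for the sorted sample and $\hat\theta$ for the maximum likelihood estimate. This paper is about computing
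\begin{align}\label{eq:problem}
\pr{\forall i:\ b_i\le F_{\hat\theta}(X_{(i)})\le B_i \mid \hat\theta\,}
\end{align}
for arbitrary bounds $b_i,B_i\in[0,1]$. When the parameter is known and the bounds are one-sided, \citet{M} computes the corresponding probability in $O(n^2)$ operations. In practice the parameter is often unknown. Estimating it destroys the Markov structure on which such algorithms depend, and the tests are then usually calibrated by simulation.

As explained in Section~\ref{sec:motivation}, the probability \eqref{eq:problem} can be expressed through independent uniform variables $U_1,\ldots,U_n$ on $(0,1)$ and a \emph{score} $h:(0,1)\to\R^d$. Put
\begin{align}
A:=\{\forall i:\ b_i\le U_{(i)}\le B_i\},\qquad T:=\sum_{i=1}^n h(U_i).
\end{align}
We call $A$ a \emph{band}. Let $f$ be the continuous density of $T$, and let $f_A$ be that of the measure $\pr{A,\ T\in dy}$. Then \eqref{eq:problem} is the conditional non-crossing probability
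\begin{align}\label{eq:cnc}
\CNC(b,B):=\pr{A\mid T=0}=f_A(0)/f(0).
\end{align}
The \emph{normal score} is $h(u)=(z,z^2-1)$ with $z=\Phi^{-1}(u)$. The \emph{exponential score} is $h(u)=-\log(1-u)-1$.

\begin{definition}\label{def:regular}
A score $h$ is \emph{regular} if the following hold for some $\eta\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
\item[(R1)] $\int_0^1h=0$ and $\int_0^1e^{\eta|h|}\le1/\eta$.
\item[(R2)] For each unit vector $\xi\in\R^d$ there is an interval $J_\xi\subset(0,1)$ of length $\eta$ on which $h$ is continuously differentiable and $\eta\le|\xi\cdot h'|\le1/\eta$.
\item[(R3)] $|\int_Ie^{\ii\omega\cdot h}|\le\eta^{-1}|\omega|^{-\gamma}$ for every interval $I\subset(0,1)$ and every $\omega\ne0$.
\item[(R4)] For dyadic $t$ and $\omega$ of $O(P)$ bits, $\int_0^te^{\ii\omega\cdot h}$ can be computed to error $2^{-P}$ in $(P+|\omega|)^{O(1)}$ bit operations.
\end{enumerate}
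\end{definition}

The normal and exponential scores are regular. So are the gamma and beta scores, uniformly over compact sets of shape parameters (\ref{app:examples}). Unless stated otherwise, $c$, $C$ and all implied constants are positive and depend only on $d,\eta,\gamma$ and the bound in (R4).

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $h$ be a regular score. There is a constant $n_0$ and a deterministic algorithm that, for $n\ge n_0$, $L\ge1$ and arbitrary bounds, computes $\CNC(b,B)$ to additive error $2^{-L}$ in
\begin{align}\label{eq:time}
n\,(L+\log n)^{O(1)}\,2^{O(L/n)}
\end{align}
bit operations. It reads $O(L+\log n)$ bits of each bound. One may take $n_0=5$ for the normal score and $n_0=2$ for the exponential score.
\end{theorem}

As in \citet{Durbin75}, we obtain $f_A(0)$ by inverting the Fourier transform
\begin{align}
g_A(\omega):=\E\big[\mathbf 1_A\,e^{\ii\omega\cdot T}\big].
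\end{align}
The difficulty is that $\mathbf 1_A$ is a discontinuous function of all $n$ points, and it could spoil the cancellation in $e^{\ii\omega\cdot T}$. The next theorem limits this effect, however irregular the bounds are.

\begin{theorem}\label{thm:decay}
If $h$ satisfies (R2), then for every $n$, every band $A$ and every $\omega\in\R^d$,
\begin{align}\label{eq:decay}
|g_A(\omega)|\le C\exp\Big(-c\min\big\{(n|\omega|^2)^{1/3},\,n\big\}\Big).
\end{align}
\end{theorem}

As a result, $O((L+\log n)^{2d})$ frequencies suffice whenever $L+\log n\le cn$.

The running time \eqref{eq:time} remains polynomial up to $L=O(n\log n)$ bits. Our third result shows that this is essentially the limit, even for one-sided bounds and one estimated parameter.

\begin{theorem}\label{thm:hard}
Let $h$ be the exponential score, and consider bounds $b_i=0$, $B_i=1-e^{-\beta_i}$, with rational $\beta_i$ given as input.
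\begin{enumerate}[(i)]
\item For each fixed $\delta>0$, computing $\CNC$ to error $2^{-L}$ with $L=\lceil n^{1+\delta}\rceil$ is \#P-hard.
\item Under the Exponential Time Hypothesis, no algorithm achieves error $2^{-L}$ in time $2^{o(L/n)}$ times a polynomial in $L$ and the input length.
\end{enumerate}
\end{theorem}

\subsection{Outline}

Section~\ref{sec:motivation} relates \eqref{eq:cnc} to testing, and Section~\ref{sec:existing} discusses earlier work. Section~\ref{sec:background} collects preliminary facts. Section~\ref{sec:method} proves Theorems~\ref{thm:main} and~\ref{thm:decay}, and extends the algorithm to the power of normality tests against normal mixtures. Theorem~\ref{thm:hard} is proved in Section~\ref{sec:hard}.

\section{Motivation}\label{sec:motivation}

The statistics we have in mind are
\begin{align}
S:=\max_{i=1,\ldots,n}s_i\big(F_{\hat\theta}(X_{(i)})\big),
\end{align}
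where every set $\{u:s_i(u)<s\}$ is an interval. The choice $s_i(u)=\max\{\frac in-u,\,u-\frac{i-1}n\}$ gives the tests of \citet{L67,L69}. Other choices give the weighted Kolmogorov-Smirnov, Higher Criticism \citep{DJ} and Berk-Jones \citep{BJ} statistics with a fitted null. The coverage of a simultaneous band on a Q-Q plot of standardized data also has the form \eqref{eq:problem}.

\subsection{$p$-value calculations}

Let $F_\theta$ have density proportional to $e^{\theta\cdot\psi(x)}p_0(x)$. Its score is
\[
h_\theta(u):=\psi(F_\theta^{-1}(u))-\E_\theta\psi(X).
\]
We assume that these scores are regular, that $n$ is as in Theorem~\ref{thm:main}, and that $\hat\theta$ solves the likelihood equation $\sum_i\psi(X_i)=n\E_{\theta}\psi(X)$.

Conditioning on $\hat\theta$ is the same as conditioning on $\sum_i\psi(X_i)$. By Lemma~\ref{lem:conditional} below, \eqref{eq:problem} is almost surely a ratio of two continuous densities of this sum. A change in the true parameter multiplies both densities by the same factor, so we may evaluate the ratio with the true parameter set to the observed $\hat\theta$. Substituting $U_i=F_{\hat\theta}(X_i)$ then gives \eqref{eq:cnc} with $h=h_{\hat\theta}$. Hence, if $b_i$ and $B_i$ are the endpoints of $\{u:s_i(u)<s\}$,
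\begin{align}\label{eq:pvalue}
\pr{S\ge s\mid\hat\theta\,}=1-\CNC(b,B).
\end{align}

The ratio \eqref{eq:cnc} is unchanged when an invertible linear map is applied to $h$. In the normal and exponential families, every $h_\theta$ is such an image of the score given in the introduction. For these families \eqref{eq:pvalue} does not depend on $\hat\theta$, so it is also the unconditional $p$-value. If the normal variance is estimated with divisor $n-1$, one replaces each bound $u$ by $\Phi(\sqrt{n/(n-1)}\,\Phi^{-1}(u))$.

\begin{remark}
A $p$-value $p>0$ can be obtained to relative error $\epsilon\le1/2$ by doubling $L$ until the output exceeds $2^{-L}(1+1/\epsilon)$. This stops at $L=O(\log(1/(p\epsilon)))$.
\end{remark}

\section{Existing methods}\label{sec:existing}

\subsection{Known parameters}

For a fully specified null, the recursions of \citet{Noe} and \citet{KS} handle two-sided bounds in $O(n^3)$ operations. \citet{MN} reduce this to $O(n^2\log n)$ with the FFT. \citet{M} reaches $O(n^2)$ for one-sided bounds by advancing over many boundary points with one long convolution and treating the neighborhood of the boundary separately. All of these methods use the fact that the empirical counting process is Markov. It is no longer Markov once we condition on $T$.

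\subsection{Estimated parameters}

The limit of the fitted empirical process was found by \citet{KKW} for the normal family and by \citet{Durbin73} in general. For finite samples, the usual critical values come from simulation \citep{L67,L69} or from curves fitted to simulations \citep{DW}. \citet{LOS} use Gibbs sampling for conditional tests. The cost of simulation grows exponentially with the number of correct digits.

The closest earlier work is that of \citet{Durbin75}. He proposed to condition on the estimate and invert a Fourier transform numerically, and he used this to tabulate the test for exponentiality. Exact expressions for the exponential case were also derived by \citet{MM}. The Fourier reduction used here is therefore Durbin's. What we add is a bound on the number of frequencies that is uniform over the boundaries, the resulting running time, and a matching lower bound on its dependence on $L$. We know of no earlier method for the normal family with a running time proved to be polynomial in $n$ and $L$ in the range $L=O(n)$.

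\section{Technical background}\label{sec:background}

\subsection{Fourier inversion}

Take a grid $0=t_0\le\cdots\le t_N=1$ that contains all the bounds, and define the non-decreasing sequences
\[
\lo_j:=\max\big(\{0\}\cup\{i:B_i\le t_j\}\big),\qquad
\hi_j:=\min\big(\{n\}\cup\{i-1:b_i\ge t_j\}\big).
\]
Let $r_j$ count the sample points in the cell $(t_{j-1},t_j]$. Up to a null set, $A$ is the event that $\lo_j\le r_1+\cdots+r_j\le\hi_j$ for $j=0,\ldots,N$. Therefore
\begin{align}\label{eq:cells}
g_A(\omega)=n!\sum_r\prod_{j=1}^N\frac{m_j^{r_j}}{r_j!},\qquad
m_j:=\int_{t_{j-1}}^{t_j}e^{\ii\omega\cdot h(u)}\,du,
\end{align}
where the sum is over the count vectors with total $n$ that obey these constraints. By the multinomial theorem, $|g_A|\le(\sum_j|m_j|)^n$. Taking $N=2n+1$ and using (R3), we get
\begin{align}\label{eq:crude}
|g_A(\omega)|\le\big(C_0\,n\,|\omega|^{-\gamma}\big)^n,\qquad C_0:=3/\eta.
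\end{align}
Let $n_*:=\lfloor d/\gamma\rfloor+1$, so that $n_*\gamma>d$.

\begin{lemma}\label{lem:conditional}
Assume (R3) and $n\ge n_*$. Then the continuous densities $f$ and $f_A$ exist, and $0\le f_A\le f$. For almost every value $y$ of $T$, the identity $\pr{A\mid T=y}=f_A(y)/f(y)$ holds simultaneously for all bands, with strict or weak inequalities.
\end{lemma}
\begin{proof}
By \eqref{eq:crude} and $|g_A|\le1$, the functions $g_A$ have a common integrable majorant. Fourier inversion gives the densities, with $f$ corresponding to $b_i=0$, $B_i=1$. By dominated convergence, $f_A(y)$ is continuous in the bounds. For almost every $y$, a regular conditional distribution agrees with $f_A(y)/f(y)$ on the countably many bands with rational bounds. Any other band is approximated from inside and outside by rational ones.
\end{proof}

\subsection{Poisson propagation with complex masses}\label{sec:poisson}

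The sum \eqref{eq:cells} can be evaluated by the Poisson recursion of \citet{KS}, with complex masses in place of the cell lengths. For $a<a'$ define a kernel on the integers $r\ge0$ by
\begin{align}\label{eq:kernel}
\pi_{a,a'}(r):=e^{-n(t_{a'}-t_a)}\frac{\lambda^r}{r!},\qquad \lambda:=n(m_{a+1}+\cdots+m_{a'}).
\end{align}
This kernel is the convolution of $\pi_{a,a+1},\ldots,\pi_{a'-1,a'}$. For a vector indexed by $\Z$, let $\Pi_j$ erase the entries outside $[\lo_j,\hi_j]$. Set $Q^{(0)}:=\Pi_0\delta_0$ and $Q^{(j)}:=\Pi_j(\pi_{j-1,j}\star Q^{(j-1)})$. Then \eqref{eq:cells} reads
\begin{align}\label{eq:gQ}
g_A(\omega)=\frac{n!\,e^n}{n^n}\,Q^{(N)}(n).
\end{align}
Since $|m_j|\le t_j-t_{j-1}$, the weight of each path in this recursion is bounded in modulus by its probability under a Poisson process of intensity $n$. In particular, every step is a contraction in $\ell^1$.

\subsection{The density of the sufficient statistic}

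\begin{lemma}\label{lem:phase}
Assume (R2). Let $\omega\ne0$, and let $U$ be uniform on a subinterval of $J_{\omega/|\omega|}$ of length $\delta$. Then
$|\E e^{\ii\omega\cdot h(U)}|\le1-c\min\{1,|\omega|^2\delta^2\}$.
\end{lemma}
\begin{proof}
Put $x=|\omega|\delta$ and $Y=\omega\cdot h(U)$. The density of $Y$ is at most $1/(\eta x)$, and its support is an interval of length at most $x/\eta$. Hence $Y$ modulo $2\pi$ has density at most
\[
\frac{1+x/\eta}{\eta x}\le M:=2\eta^{-2}\max\{1,1/x\}.
\]
For any real $\alpha$, the distance from $Y-\alpha$ to $2\pi\Z$ thus exceeds $1/(4M)$ with probability at least $1/2$. It follows that $\E\cos(Y-\alpha)\le1-c/M^2$.
\end{proof}

\begin{lemma}\label{lem:density}
Assume (R1)--(R3). For $n\ge n_*$,
\begin{align}\label{eq:tail}
f(y)\le C\exp\big(-c\min\{|y|^2/n,\,|y|\}\big).
\end{align}
There is also a constant $n_0\ge n_*$ such that $f(0)\ge cn^{-d/2}$ for $n\ge n_0$.
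\end{lemma}
\begin{proof}
Let $\chi(\omega)=\int_0^1e^{\ii\omega\cdot h}$, and fix $0<a<\min\{1,n_*\gamma-d\}$. By (R3), $\int(1+|\omega|^a)|\chi|^{n_*}\le C$. So for $n=n_*$ the density $f$ is bounded and $a$-H\"older, with constants at most $C$. Convolution preserves these bounds for all larger $n$. If $f(y)=z$, then $f\ge z/2$ on a ball about $y$ of radius $(z/C)^{1/a}\le1$, and hence
\[
z^{1+d/a}\le C\pr{|T|\ge|y|-1}.
\]
Bernstein's inequality, which applies by (R1), gives \eqref{eq:tail}.

The second claim is the local limit theorem. We recall its proof to see that the constants are uniform. We have $n^{d/2}f(0)=(2\pi)^{-d}\int\chi(\zeta/\sqrt n)^n\,d\zeta$, and Lemma~\ref{lem:phase} with $\delta=\eta$ gives $|\chi(\omega)|\le1-c\min\{1,|\omega|^2\}$. The region $|\zeta|>\sqrt n$ contributes at most $Cn^{d/2}(1-c)^{n-n_*}$. Elsewhere the integrand is dominated by $e^{-c|\zeta|^2}$. On bounded sets it converges to $\exp(-\frac12\operatorname{Var}(\zeta\cdot h))\ge e^{-C|\zeta|^2}$, at a rate controlled by (R1).
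\end{proof}

For the normal score $\gamma=1/2$ and $n_*=5$. For the exponential score $\gamma=1$ and $n_*=2$. In both cases the classical formula for $f$ shows that $f(0)>0$ for every $n\ge n_*$. After decreasing $c$ we may therefore take $n_0=n_*$ for these two scores.

\section{Proposed algorithm}\label{sec:method}

The algorithm approximates $f_A(0)$ by summing $g_A$ over a small lattice of frequencies. We first prove Theorem~\ref{thm:decay}, then choose the lattice, and then show how to evaluate each term in nearly linear time.

\subsection{Decay of the restricted transform}

The idea is to cut an interval into blocks, each just long enough for the phase $\omega\cdot T$ to fluctuate by a constant amount when the block counts are fixed. In each block, either the band removes a constant fraction of the probability, or it removes too little to prevent cancellation. A constant factor is gained in both cases.

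\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Let $E$ be any event and $Z$ a random variable with $|Z|=1$. Then $|\E\mathbf 1_EZ|\le\pr{E}$, and also $|\E\mathbf 1_EZ|\le|\E Z|+1-\pr{E}$. Averaging the two bounds gives
\begin{align}\label{eq:half}
|\E\mathbf 1_EZ|\le\tfrac12\big(1+|\E Z|\big).
\end{align}

Let $K=\lfloor\min\{(n|\omega|^2)^{1/3},n\}\rfloor$. We may assume that $K\ge1$. Divide $J_{\omega/|\omega|}$ into blocks $I_1,\ldots,I_K$ of length $\eta/K$. The choice of $K$ gives $\min\{1,|\omega|^2/K^2\}\ge K/n$. By Lemma~\ref{lem:phase}, there is a constant $c_1\in(0,1)$ such that
\[
|\E e^{\ii\omega\cdot h(U)}|\le\rho:=1-c_1K/n
\]
when $U$ is uniform on any one block.

Let $\mathcal F$ record, for each $i$, the block containing $U_i$, or the value of $U_i$ if it lies in no block. Let $N_j$ be the number of points in $I_j$. Given $\mathcal F$, the points in the blocks are independent and uniform on their blocks, and the ranks occupied by each block are known. Hence
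\[
A=A_0\cap A_1\cap\cdots\cap A_K,\qquad e^{\ii\omega\cdot T}=Z_0Z_1\cdots Z_K,
\]
where $A_0$ and $Z_0$ are $\mathcal F$-measurable and, given $\mathcal F$, the pair $(A_j,Z_j)$ depends only on the points in $I_j$. Moreover $|Z_j|=1$ and $|\E[Z_j\mid\mathcal F]|\le\rho^{N_j}$ for $j\ge1$. Conditional independence and \eqref{eq:half} give
\begin{align*}
|g_A(\omega)|
&\le\E\prod_{j=1}^K\frac{1+\rho^{N_j}}2
=2^{-K}\sum_{V\subset\{1,\ldots,K\}}\E\,\rho^{\sum_{j\in V}N_j}\\
&=2^{-K}\sum_V\Big(1-\frac{\eta|V|}K(1-\rho)\Big)^n
\le2^{-K}\sum_Ve^{-c_1\eta|V|}
=\Big(\frac{1+e^{-c_1\eta}}2\Big)^K.
\end{align*}
Here we used that $\sum_{j\in V}N_j$ is $\mathrm{Binomial}(n,\eta|V|/K)$. This proves \eqref{eq:decay}.
\end{proof}

\begin{remark}
The exponent $1/3$ cannot be increased. Take $h(u)=u-\frac12$, $\omega=1$ and $n=K^3$. Let $A$ be the band that puts exactly $K^2$ points in each interval $[\frac{j-1}K,\frac jK]$. This is the most likely of at most $(n+1)^K$ count vectors, so
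\[
|g_A(1)|\ge(n+1)^{-K}\big(2K\sin\tfrac1{2K}\big)^n\ge e^{-Cn^{1/3}\log n}.
\]
The same power $|\omega|^{2/3}$ occurs in the dephasing of diffusing spins near a wall \citep{SHD}.
\end{remark}

\subsection{Choosing the frequencies}

\begin{proposition}\label{prop:nodes}
Assume (R1)--(R3), $n\ge n_*$ and $\Lambda\ge2+\log_2n$. There are an explicit $D\ge2\pi$ and an explicit finite set $\Omega$ of dyadic frequencies such that, for every band $A$,
\begin{align}\label{eq:quadrature}
\Big|f_A(0)-D^{-d}\sum_{\omega\in\Omega}g_A(\omega)\Big|\le C2^{-\Lambda}.
\end{align}
Both $|\Omega|$ and $\max_{\omega\in\Omega}|\omega|$ are at most $\Lambda^{O(1)}2^{O(\Lambda/n)}$. If $\Lambda\le cn$, then $|\Omega|=O(\Lambda^{2d})$.
\end{proposition}
\begin{proof}
Let $D/2\pi$ be the least power of two above $C_1(\sqrt{n\Lambda}+\Lambda)$, for a large constant $C_1$. The function $f_A$ is continuous and decays exponentially, and $g_A=O(|\omega|^{-n\gamma})$ for fixed $n$, with $n\gamma>d$. The Poisson summation formula therefore applies:
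\begin{align}\label{eq:poissonsum}
\sum_{k\in\Z^d}f_A(Dk)=D^{-d}\sum_{\omega\in(2\pi/D)\Z^d}g_A(\omega).
\end{align}
By \eqref{eq:tail}, the terms with $k\ne0$ on the left add up to at most $C\sum_{k\ne0}e^{-cC_1\Lambda|k|}\le C2^{-\Lambda}$. It remains to truncate the right side.

\emph{High frequencies.} A ball about the origin of radius $r\ge1$ contains at most $(rD)^d$ lattice points. Put $\kappa=\gamma-d/n_*>0$. By \eqref{eq:crude}, the shell $r<|\omega|\le2r$ contributes at most
\[
(2r)^d(C_0nr^{-\gamma})^n\le2^d(C_0nr^{-\kappa})^n
\]
to the right side of \eqref{eq:poissonsum}, even if absolute values are taken termwise. Let $R_1=(C_0n2^{\Lambda/n})^{1/\kappa}$. Summing over $r=2^jR_1$, $j\ge0$, shows that the frequencies beyond $R_1$ contribute at most $C2^{-\Lambda}$.

\emph{Intermediate frequencies.} Let $C_2\ge1$ be a large constant, and suppose first that $n\ge C_2\Lambda$. Then $R_1^d\le(2C_0n)^{d/\kappa}\le C2^{\Lambda d/\kappa}$. Put $R_0=(C_2\Lambda)^{3/2}/\sqrt n$. By Theorem~\ref{thm:decay}, the frequencies with $R_0<|\omega|\le R_1$ contribute at most
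\[
CR_1^d\,e^{-cC_2\Lambda}\le C2^{-\Lambda}.
\]
We take $\Omega$ to be the lattice points with $|\omega|\le R_0$. Since $R_0D=O(\Lambda^2)$, there are $O(\Lambda^{2d})$ of them.

If $n<C_2\Lambda$, we take all lattice points with $|\omega|\le R_1$. In this case $D=O(\Lambda)$ and $R_1\le\Lambda^{O(1)}2^{O(\Lambda/n)}$, which gives the stated bounds.
\end{proof}

\subsection{Evaluating one frequency}

We advance the entries that are far from both boundaries with a single convolution, and treat the rest recursively. This is a multilevel form of the separation used by \citet{M}. A similar recursion is used for stencil computations by \citet{Ahmad}. The version below needs no positivity, so it allows complex masses.

\begin{proposition}\label{prop:eval}
Assume (R4). Let $P\ge2+\log_2n$, and let $\omega$ be dyadic with $O(P)$ bits. Then $g_A(\omega)$ can be computed to error $Cn^22^{-P}$ in $n(P+|\omega|)^{O(1)}$ bit operations.
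\end{proposition}
\begin{proof}
Round the bounds to $P$ bits. This changes $A$ by an event of probability at most $2n^22^{-P}$. Add the multiples of $1/n$ to the grid, and repeat grid points so that $N=O(n)$ is a power of two.

Let $G_{a,a'}$ be the linear map consisting of steps $a+1,\ldots,a'$ of the recursion in Section~\ref{sec:poisson}. Put $s=a'-a$ and $w=6s+P$. Each cell has length at most $1/n$. So, from any starting height, the paths that rise by more than $w$ during these steps have total absolute weight at most
\begin{align}\label{eq:jump}
\pr{\mathrm{Pois}(s)>w}\le(es/w)^w\le2^{-P}.
\end{align}
Call a starting height $x$ \emph{safe} if $\lo_{a'}\le x\le\hi_{a+1}-w$, and \emph{critical} if
\[
x\in[\lo_{a'}-w,\ \lo_{a'})\ \cup\ (\hi_{a+1}-w,\ \hi_{a+1}].
\]
Both boundaries are non-decreasing. Hence a path from a safe height that rises by at most $w$ obeys all the constraints. A height that is neither safe nor critical satisfies $x<\lo_{a'}-w$ or $x>\hi_{a+1}$, and every such path from it violates a constraint.

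\emph{The recursion.} The procedure $\ADV(a,a',v)$ approximates $G_{a,a'}v$. Its input $v$ is stored on a set $Z$ that is a union of at most two intervals. Let $\tilde\pi$ be the restriction of $\pi_{a,a'}$ to $[0,w]$. If $s=1$, the procedure returns $\Pi_{a'}(\tilde\pi\star v)$. Otherwise it sets $m=(a+a')/2$ and returns the restriction to $Z+[0,w]$ of
\[
\tilde\pi\star v_{\rm safe}+\ADV\big(m,a',\ADV(a,m,v_{\rm crit})\big).
\]
Here $v_{\rm safe}$ and $v_{\rm crit}$ are the restrictions of $v$ to the safe and critical heights, and $v_{\rm crit}$ is stored on the two critical intervals. We call $\ADV(0,N,Q^{(0)})$.

\emph{Running time.} The first recursive call receives two intervals of length $w$, and the second receives two intervals of length at most $2w$. So a call on $s$ cells performs $O(1)$ convolutions of length $O(s+P)$, apart from its recursive calls. The total length of all the convolutions is $O(N\log N+NP)=O(nP)$.

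We store vectors in fixed point with $O(P)$ bits. Each convolution is done exactly by fast integer multiplication and then rounded. The values of $\lambda$ in \eqref{eq:kernel} come from $N$ uses of (R4). A small error in $\lambda$ changes the kernel by at most twice that amount in $\ell^1$, because $|\lambda|\le n(t_{a'}-t_a)$. The kernel entries are generated by repeated multiplication by $\lambda/r$ in $O(P)$-bit floating point. With these choices, rounding adds at most $2^{-P}(1+\|v\|_1)$ to the $\ell^1$ error of a call. The total cost is as claimed.

\emph{Error.} Let $\epsilon_s(1+\|v\|_1)$ bound the $\ell^1$ error of a call on $s$ cells. By \eqref{eq:jump}, the treatment of the non-critical heights and the final restriction each add at most $2^{-P}\|v\|_1$. Since the maps $G_{a,a'}$ are contractions, we may take
\[
\epsilon_1\le C2^{-P},\qquad 1+\epsilon_s\le(1+\epsilon_{s/2})^2+C2^{-P}.
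\]
Thus $1+\epsilon_N\le(1+C2^{-P})^{2N}$ and $\epsilon_N=O(n2^{-P})$. This also shows that all stored vectors have bounded norm. Finally, the factor in \eqref{eq:gQ} is $O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda=L+d\log_2n+C_3$ for a large constant $C_3$, and take $D$ and $\Omega$ from Proposition~\ref{prop:nodes}. We have $\log|\Omega|=O(\Lambda)$, and each frequency has $O(\Lambda)$ bits. So Proposition~\ref{prop:eval} with $P=O(\Lambda)$ gives every $g_A(\omega)$, $\omega\in\Omega$, to error $2^{-\Lambda}/|\Omega|$. By \eqref{eq:quadrature}, this gives $f_A(0)$ to error $C2^{-\Lambda}$. The same calculation with $b_i=0$, $B_i=1$ gives $f(0)$.

Since $0\le f_A(0)\le f(0)$ and $f(0)\ge cn^{-d/2}$, the quotient has error at most $2^{-L}$ when $C_3$ is large enough. The total cost is $n\Lambda^{O(1)}2^{O(\Lambda/n)}$, and $\Lambda/n=L/n+O(1)$.
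\end{proof}

\subsection{Power calculations}

The method also gives the power of normality tests against normal mixtures, such as the alternatives used in sparse signal detection, when the component parameters are bounded.

\begin{proposition}\label{prop:power}
Let $X_1,\ldots,X_n$ be drawn independently from a mixture of a bounded number of normal distributions, whose means and standard deviations lie in a fixed compact subset of $\R\times(0,\infty)$. Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance, with divisor $n$. Suppose that $L+\log n\le cn$, and that the mixture parameters and the finite bounds among $\alpha_i,\beta_i$ are rationals of $(L+\log n)^{O(1)}$ bits. Then
\begin{align}\label{eq:power}
\pr{\forall i:\ \alpha_i\le(X_{(i)}-\hat\mu)/\hat\sigma\le\beta_i}
\end{align}
can be computed to error $2^{-L}$ in $n(L+\log n)^{O(1)}$ bit operations. The constants depend on the number of components and on the compact set.
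\end{proposition}
\begin{proof}
For $\theta=(\mu,\sigma)$, let $p_\theta$ be the density of $Y_i=(X_i-\mu)/\sigma$. Define $f_A^\theta$ and $g_A^\theta$ from the band $A=\{\forall i:\alpha_i\le Y_{(i)}\le\beta_i\}$ and the sum $T=\sum_i(Y_i,Y_i^2-1)$.

Apply Lemma~\ref{lem:conditional} to $W=\sum_i(X_i,X_i^2)$. The substitution $W=n(\mu,\mu^2+\sigma^2)$ has Jacobian $2n^2\sigma$, and for fixed $\theta$ the affine map $W\mapsto T$ has determinant $\sigma^{-3}$. Hence \eqref{eq:power} equals
\begin{align}\label{eq:powerint}
2n^2\iint\sigma^{-2}f_A^\theta(0)\,d\mu\,d\sigma.
\end{align}

Put $\Lambda=L+2\log_2n+C_3$, and let $\theta_0$ be the mean and standard deviation of the mixture. By Bernstein's inequality, $(\hat\mu,\hat\sigma)$ lies in the square $\Theta=\theta_0+[-r,r]^2$, with $r=C\sqrt{\Lambda/n}$, except with probability $2^{-\Lambda}$. So we may restrict \eqref{eq:powerint} to $\Theta$. Taking $c$ small makes $r$ smaller than any prescribed constant.

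For $\theta\in\Theta$, the corresponding score satisfies (R1)--(R4) uniformly (\ref{app:examples}), except that its mean is $O(r)$. Then \eqref{eq:tail} holds with $y-\E T$ in place of $y$ on its right side, and $|\E T|=O(\sqrt{n\Lambda})$. After increasing $C_1$, the proof of Proposition~\ref{prop:nodes} goes through unchanged. Thus \eqref{eq:quadrature} holds with the same $D$ and $\Omega$ for all $\theta\in\Theta$.

It remains to integrate over $\Theta$. We have
\[
g_A^\theta(\omega)=\int_A\prod_{i=1}^ne^{\ii\omega\cdot(y_i,y_i^2-1)}p_\theta(y_i)\,dy,
\]
where the domain does not depend on $\theta$. Each component of $p_\theta$ has the form $q\varphi(a+qy)$, with $\varphi=\Phi'$ and with $a,q$ real affine functions of $\theta$. For complex $\theta$ its modulus is
\[
|q|\,\varphi(\operatorname{Re}a+y\operatorname{Re}q)\,e^{(\operatorname{Im}a+y\operatorname{Im}q)^2/2}.
\]
On the polydisc of radius $4r$ about $\theta_0$, this has integral at most $1+Cr^2$. Hence $g_A^\theta(\omega)$ is analytic there and is bounded by $(1+Cr^2)^n=2^{O(\Lambda)}$.

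By Cauchy's estimates, $\sigma^{-2}D^{-2}\sum_{\omega\in\Omega}g_A^\theta(\omega)$ is within $2^{-\Lambda}$ on $\Theta$ of a polynomial of degree $O(\Lambda)$, and its derivatives on $\Theta$ are bounded by $2^{O(\Lambda)}$. A product Gauss-Legendre rule with $O(\Lambda^2)$ nodes, rounded to $O(\Lambda)$ bits, therefore integrates it to error $C2^{-\Lambda}$. Proposition~\ref{prop:eval} supplies the values at the nodes. The total error is $Cn^22^{-\Lambda}\le2^{-L}$.
\end{proof}

\section{Lower bounds}\label{sec:hard}

We encode a subset-sum problem in the breakpoints of a piecewise polynomial volume, an idea due to \citet{DF}. Their polytope is a box cut by a half-space. With one-sided bounds no box is available, so we represent each item by two consecutive order statistics.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $a_1,\ldots,a_s$ be positive integers, let $W=1+\sum_ja_j$, and let $0<a<W$ be an integer target. We show how to count the subsets with sum $a$.

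Put $w_j=a_j+W$, and write $w(V)=\sum_{j\in V}w_j$ for $V\subset\{1,\ldots,s\}$. Then $w(V)$ equals $\tau_k:=a+kW$ exactly when $|V|=k$ and $\sum_{j\in V}a_j=a$. Let $M_k$ be the number of such sets, for $k=1,\ldots,s$.

Choose any $n\ge2s$, and let $G=(s+1)W$. Define $\beta_0=0$ and
\[
\beta_i-\beta_{i-1}=
\begin{cases}
w_j&\text{if }i=2j\le2s,\\
G&\text{otherwise.}
\end{cases}
\]
Let $v(t)$ be the density of $x_1+\cdots+x_n$ under Lebesgue measure on
\[
\{0\le x_1\le\cdots\le x_n,\quad x_i\le\beta_i\text{ for all }i\}.
\]
The joint density of an exponential sample depends only on its sum. By scaling, the bounds $n\beta_i/t$ therefore give
\begin{align}\label{eq:volume}
\CNC=n!\,(n-1)!\;v(t)/t^{n-1}.
\end{align}

Substitute $y_i=\beta_i-x_i$, with $y_0=0$. The constraints become
\[
0\le y_i\le y_{i-1}+\beta_i-\beta_{i-1}.
\]
When $\tau:=\sum_iy_i<G$, the upper constraints with gap $G$ hold automatically. What remains is a product of $n-2s$ half-lines and $s$ planar regions $\{y\ge0,\ 0\le y'\le y+w_j\}$. The $j$th region has Laplace transform
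\[
\int_0^\infty\!\!\int_0^{y+w_j}e^{-z(y+y')}\,dy'\,dy=z^{-2}\big(1-\tfrac12e^{-zw_j}\big).
\]
Multiplying these transforms and inverting, we find that for $\tau<G$,
\begin{align}\label{eq:spline}
(n-1)!\;v\Big(\sum_i\beta_i-\tau\Big)=\sum_{V\subset\{1,\ldots,s\}}\big(-\tfrac12\big)^{|V|}\big(\tau-w(V)\big)_+^{n-1}.
\end{align}

The right side is a polynomial on $[\tau_k-1,\tau_k]$ and another polynomial on $[\tau_k,\tau_k+1]$. Their difference is $(-\frac12)^kM_k(\tau-\tau_k)^{n-1}$. So $M_k$ can be found by interpolation from the values of \eqref{eq:spline} at $\tau=\tau_k\pm j/n$, $0\le j<n$. All of these points are below $G$.

At such a point let $t=\sum_i\beta_i-\tau$. Then $nt$ is a positive integer, at most $n^3G$, and \eqref{eq:volume} is an integer multiple of $2^{-s}(nt)^{1-n}$. It can thus be recovered exactly from an approximation with
\begin{align}\label{eq:bits}
L=O\big(n\log(nW)\big)
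\end{align}
bits. In total, $O(sn)$ such approximations determine $\sum_kM_k$ in polynomial time.

Counting subset-sum solutions is \#P-hard. If $n$ is a sufficiently large polynomial in $s+\log W$, then \eqref{eq:bits} is at most $n^{1+\delta}$, which proves (i).

The standard reduction from 3-SAT produces $s$ numbers of $O(s)$ bits, with $s$ linear in the number of variables and clauses. By the sparsification lemma \citep{IPZ}, the Exponential Time Hypothesis excludes a $2^{o(s)}$ algorithm for these instances. Taking $n=2s$ and $L=\Theta(s^2)$ proves (ii).
\end{proof}

\section{Conclusion}

For a regular score, conditioning on the estimated parameters reduces to $O((L+\log n)^{2d})$ boundary-crossing calculations with complex masses, provided that $L+\log n\le cn$. Each calculation takes time nearly linear in $n$. In particular, the finite-sample null distribution of every Kolmogorov-Smirnov type test of normality or exponentiality of the form in Section~\ref{sec:motivation} can be computed with guaranteed accuracy and without simulation.

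These results are theoretical: we have not optimized the constants or benchmarked an implementation. The lower bound concerns arbitrary bounds and does not apply to any single fixed statistic. Families without a low-dimensional sufficient statistic, such as the two-parameter Weibull family, are not covered.

\appendix

\section{Regularity of the standard scores}\label{app:examples}

Let $p$ and $F$ be the density and distribution function of $X$. The sufficient statistic $\psi(x)$ is $x$ for the exponential family, $(x,x^2)$ for the normal, $(x,\log x)$ for the gamma and $(\log x,\log(1-x))$ for the beta. Location and scale are standardized, which changes $h$ only by an invertible linear map. Shape parameters range over a compact subset of $(0,\infty)$, and we assume that they are available to $P$ bits in $P^{O(1)}$ time. All estimates below are uniform over this set.

\medskip\noindent\emph{Condition (R1).} The score is centered by definition. It has an exponential moment because the natural parameter is an interior point of the parameter space.

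\medskip\noindent\emph{Condition (R2).} Fix a compact interval inside the support. On it $p$ is bounded above and below, and $h'(F(x))=\psi'(x)/p(x)$. For each unit vector $\xi$, the continuous function $\xi\cdot\psi'$ is nonzero on some compact subinterval, and the same subinterval serves all nearby $\xi$. A finite cover of the unit sphere gives $\eta$.

\medskip\noindent\emph{Condition (R3).} We must bound $\int e^{\ii\omega\cdot\psi}p$ over an arbitrary interval, and we may assume that $|\omega|\ge1$. For the exponential family, direct integration gives $2/|\omega|$, so $\gamma=1$.

For the other families we use van der Corput's lemma \citep[Ch.~VIII, \S1]{Stein}. It states that if $|\phi^{(k)}|\ge\lambda$ on an interval, where either $k=2$, or $k=1$ and $\phi'$ is monotone, then on that interval
\[
\Big|\int e^{\ii\phi}p\Big|\le C\lambda^{-1/k}\Big(\sup|p|+\int|p'|\Big).
\]

In the normal case $\phi=\omega_1x+\omega_2x^2$. If $|\omega_2|\ge|\omega_1|$, use $k=2$. Otherwise put $x_0=|\omega_1/(4\omega_2)|\in(0,\infty]$. On $|x|\le x_0$ we have $|\phi'|\ge|\omega_1|/2$, which gives $C/|\omega_1|$. On $|x|>x_0$ the case $k=2$ gives
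\[
C|\omega_2|^{-1/2}e^{-x_0^2/2}=2C|\omega_1|^{-1/2}x_0^{1/2}e^{-x_0^2/2}=O(|\omega|^{-1/2}).
\]
Thus $\gamma=1/2$.

In the gamma and beta cases, $\phi'=\omega\cdot\psi'$ equals $\ell(x)/x$ or $\ell(x)/(x(1-x))$. Here $\ell$ is affine and its coefficient vector has norm at least $c|\omega|$. Put $\epsilon=|\omega|^{-1/8}$. Discard the points where $x>1/\epsilon$ or $p(x)>1/\epsilon$, and those within $\epsilon$ of the zero of $\ell$, if it has one. Since $X$ has a finite mean and $p\in L^q$ for some $q>1$, the discarded set has probability $O(\epsilon^c)$.

If $x_*$ is the zero of $\ell$, the remaining points satisfy
\[
\frac{|x-x_*|}{1+|x_*|}\ge\frac{|x-x_*|}{1+x+|x-x_*|}\ge\epsilon^2/3.
\]
Hence $|\phi'|\ge c|\omega|\epsilon^3$ at these points, and this also holds when $\ell$ is constant. The remaining set is a union of $O(1)$ intervals on which $p$ and $\phi'$ are monotone. The case $k=1$ bounds their contribution by $C\epsilon^{-4}/|\omega|=C|\omega|^{-1/2}$. So (R3) holds for some $\gamma>0$.

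\medskip\noindent\emph{Condition (R4).} Restrict to $|x|=O(P)$, losing mass at most $2^{-P}$. The integrand $e^{\ii\omega\cdot\psi}p$ is the exponential of a polynomial in the normal and exponential cases. In the gamma case it is a complex power of $x$ times such an exponential. In the beta case, on $(0,\frac12]$, it is a complex power of $x$ times a binomial series, and $[\frac12,1)$ is symmetric. In each case termwise integration of the series, with $(P+|\omega|)^{O(1)}$ terms and bits, gives the integral up to any point $x$.

With $\omega=0$ this evaluates $F$. Since $F$ is H\"older continuous, $O(P)$ bisection steps find $x$ with $|F(x)-t|\le2^{-P}$. Replacing $t$ by $F(x)$ changes the integral in (R4) by at most $2^{-P}$.

\medskip\noindent\emph{Normal mixtures.} For the mixtures in Proposition~\ref{prop:power}, with $\psi=(x,x^2)$, the argument for (R2) is unchanged. The exponential moment, the bound (R3) and the integrals needed for (R4) follow from the normal case, by an affine substitution in each component.

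\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2021)]{Ahmad}
Ahmad, Z., Chowdhury, R., Das, R., Ganapathi, P., Gregory, A., Zhu, Y., 2021. Fast stencil computations using fast Fourier transforms. Proc. 33rd ACM Symposium on Parallelism in Algorithms and Architectures.

\bibitem[Berk and Jones(1979)]{BJ}
Berk, R.H., Jones, D.H., 1979. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. Z. Wahrsch. Verw. Gebiete 47, 47--59.

\bibitem[Dallal and Wilkinson(1986)]{DW}
Dallal, G.E., Wilkinson, L., 1986. An analytic approximation to the distribution of Lilliefors's test statistic for normality. Amer. Statist. 40, 294--296.

\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D., Jin, J., 2004. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist. 32, 962--994.

\bibitem[Durbin(1973)]{Durbin73}
Durbin, J., 1973. Weak convergence of the sample distribution function when parameters are estimated. Ann. Statist. 1, 279--290.

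\bibitem[Durbin(1975)]{Durbin75}
Durbin, J., 1975. Kolmogorov-Smirnov tests when parameters are estimated with applications to tests of exponentiality and tests on spacings. Biometrika 62, 5--22.

\bibitem[Dyer and Frieze(1988)]{DF}
Dyer, M.E., Frieze, A.M., 1988. On the complexity of computing the volume of a polyhedron. SIAM J. Comput. 17, 967--974.

\bibitem[Impagliazzo et~al.(2001)]{IPZ}
Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? J. Comput. System Sci. 63, 512--530.

\bibitem[Kac et~al.(1955)]{KKW}
Kac, M., Kiefer, J., Wolfowitz, J., 1955. On tests of normality and other tests of goodness of fit based on distance methods. Ann. Math. Statist. 26, 189--211.

\bibitem[Khmaladze and Shinjikashvili(2001)]{KS}
Khmaladze, E., Shinjikashvili, E., 2001. Calculation of noncrossing probabilities for Poisson processes and its corollaries. Adv. Appl. Probab. 33, 702--716.

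\bibitem[Lilliefors(1967)]{L67}
Lilliefors, H.W., 1967. On the Kolmogorov-Smirnov test for normality with mean and variance unknown. J. Amer. Statist. Assoc. 62, 399--402.

\bibitem[Lilliefors(1969)]{L69}
Lilliefors, H.W., 1969. On the Kolmogorov-Smirnov test for the exponential distribution with mean unknown. J. Amer. Statist. Assoc. 64, 387--389.

\bibitem[Lockhart et~al.(2007)]{LOS}
Lockhart, R.A., O'Reilly, F.J., Stephens, M.A., 2007. Use of the Gibbs sampler to obtain conditional tests, with applications. Biometrika 94, 992--998.

\bibitem[Margolin and Maurer(1976)]{MM}
Margolin, B.H., Maurer, W., 1976. Tests of the Kolmogorov-Smirnov type for exponential data with unknown scale, and related problems. Biometrika 63, 149--160.

\bibitem[Moscovich(2020)]{M}
Moscovich, A., 2020. Fast calculation of p-values for one-sided Kolmogorov-Smirnov type statistics. arXiv:2009.04954.

\bibitem[Moscovich and Nadler(2017)]{MN}
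Moscovich, A., Nadler, B., 2017. Fast calculation of boundary crossing probabilities for Poisson processes. Statist. Probab. Lett. 123, 177--182.

\bibitem[No\'e(1972)]{Noe}
No\'e, M., 1972. The calculation of distributions of two-sided Kolmogorov-Smirnov type statistics. Ann. Math. Statist. 43, 58--64.

\bibitem[Stein(1993)]{Stein}
Stein, E.M., 1993. Harmonic Analysis. Princeton University Press.

\bibitem[Stoller et~al.(1991)]{SHD}
Stoller, S.D., Happer, W., Dyson, F.J., 1991. Transverse spin relaxation in inhomogeneous magnetic fields. Phys. Rev. A 44, 7459--7477.

\end{thebibliography}

\end{document}
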